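# Exact Controllability of Formations over Jointly Connected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Belabbas and Başar proved that a formation of $N$ agents in $\mathbb R^n$ is controllable on an open dense set if, at every instant, each maximal strong component of its digraph has at least $n+2$ vertices. We study exact steering when only the union of the digraphs over each time window is assumed to have maximal components of size at least $m$, where $n+2\le m\le N$. The switching is prescribed and known in advance, and the controls are unbounded and of either sign. For endpoints with no $m$ agents in a hyperplane, we show that $2m-3$ windows are necessary in the worst case and that $2m+O(n^8\log N)$ always suffice. If all windows have the same union, $2m+O(n^7)$ suffice. In particular, for fixed $n$, strongly connected unions and non-degenerate endpoints, the worst case is $2N+O(\log N)$ windows. For $n\ge2$, no finite bound holds without advance knowledge of the switching.

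## I. Introduction

Consider $N$ agents $x_1,\dots,x_N\in\mathbb R^n$ and a time-varying digraph $G(t)=(V,E(t))$ on $V=\{1,\dots,N\}$. The agents obey

$$\dot x_i=\sum_{j:\ i\to j\in E(t)}u_{ij}(t)\,(x_j-x_i),\tag{1}$$

where the $u_{ij}$ are integrable real-valued controls, chosen centrally. Controllability of this model has been studied for undirected graphs [2], for directed graphs [1], and for ensembles of formations [3]. The related problem of realizing a linear map over a fixed graph is treated in [4], [5].

Chen, Belabbas and Başar [1] show that (1) is approximately path-controllable on an open dense set if every $G(t)$ is weakly connected and its maximal strong components have at least $n+2$ vertices. The time-varying result of [3] also imposes connectivity at every instant. In consensus theory, by contrast, it is usual to assume connectivity only of the union of the graphs over each time window [6]. For *linear* systems with additive inputs, there are union-graph criteria [7] and bounds on the length of controllable switching sequences [8] when the controller selects the switching, and a disjoint-path criterion when the switching is prescribed [9].

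In this paper, we ask how far the result of [1] extends to prescribed switching that is only jointly connected. There may be a single edge at each instant, so path-following is lost. Steering between two given configurations may still be possible, but Chow's theorem does not provide it. The controller cannot choose the order of the vector fields, and an edge that has been used may never return to undo its effect.

Our main contribution is a pair of bounds on the number of windows needed, which match up to a logarithmic additive term in each fixed dimension. The lower bound is an elementary propagation argument, applied from both ends of the time interval. Most of the work goes into showing that nothing else causes a substantial delay: once the endpoints are in general position, all $N$ agents can be placed exactly within $O(n^8\log N)$ windows. We know of no earlier bound of this kind for (1). We borrow the flooding argument for dynamic networks [10] and the use of disjoint paths in a time-expanded graph [9], [11].

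Section II states the main theorem, proves the lower bounds, and shows how to reach an open set of configurations. Section III constructs controls that reach a dense set and completes the proof. Section IV lists what remains open. Two combinatorial lemmas are proved in the Appendix.

## II. Preliminaries and statement of the main result

### A. Time-varying digraphs and their windows

Digraphs have no self-loops. A **maximal component** is a strongly connected component that no edge leaves. As in [1], $G(t)$ is right-continuous and switches finitely often on bounded intervals.

**Definition 1 (Window).** The **union digraph** of an interval $[t,t')$ consists of all edges present at some time in it. The interval is an **$m$-window** if every maximal component of its union digraph has at least $m$ vertices.

A nonempty vertex set that no edge leaves contains a maximal component. So an interval is an $m$-window exactly when *every nonempty set of fewer than $m$ vertices is left by an edge of the union digraph*. The case $m=N$ is joint strong connectivity. The case $m=n+2$ is the size condition of [1], imposed on the union only.

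We will use the following **coloring fact**: a digraph with out-degrees at most $\Delta$ can be partitioned into $2\Delta+1$ independent sets. Indeed, each of its subgraphs has a vertex of total degree at most $2\Delta$, so greedy coloring applies.

### B. Configuration space

A configuration is a matrix $p\in P:=\mathbb R^{N\times n}$ with rows $x_1,\dots,x_N$. Put

$$Q_m:=\{p\in P\mid \text{no affine hyperplane contains $m$ of the agents}\}.$$

Thus $Q_{n+1}$ consists of the configurations in **general position**, and $Q_N$ of the non-degenerate ones. For $m\ge n+2$, the set $Q_m$ is open, dense and path-connected, since its complement is a finite union of submanifolds of codimension at least $m-n\ge 2$ [1, Section II-C].

**Definition 2 (Control horizon).** Let $\tau(N,n,m)$ be the least $r$ with the following property: for every $G(t)$ consisting of $r$ consecutive $m$-windows and all $p,q\in Q_m$, some control steers (1) from $p$ to $q$. Let $\tau_0(N,n,m)$ be defined in the same way, with the $r$ windows required to have the same union digraph.

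The control may depend on all of $G(\cdot)$, and the trajectory need not stay in $Q_m$. Extra windows do no harm, since the controls can be set to zero.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n\ge1$ and $n+2\le m\le N$,*

$$2m-3\le\tau(N,n,m)\le 2m+Cn^8\log N,$$

$$2m-3\le\tau_0(N,n,m)\le 2m+Cn^7.$$

Taking $m=N$ and $m=n+2$ gives the following.

**Corollary 2.** *Fix $n$, and let $N\ge n+2$.*

1. *If every window has a strongly connected union, the worst-case number of windows needed to steer between non-degenerate configurations is $2N+O(\log N)$.*
2. *If every window is an $(n+2)$-window, then $O(\log N)$ windows suffice to steer between any two points of $Q_{n+2}$. If the windows also have the same union, a number independent of $N$ suffices.*

### C. Lower bounds

**Proposition 3.** *For $n+2\le m\le N$, we have $\tau\ge\tau_0\ge 2m-3$.*

*Proof.* In each of the first $m-2$ windows, present the edges

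$$1\to2,\ \ 2\to3,\ \dots,\ m\to1,\qquad (m+1)\to1,\ \dots,\ N\to 1$$

one at a time, in this order. In each of the next $m-2$ windows, present them in the opposite order. All windows have the same union, whose only maximal component is the $m$-cycle.

Take disjoint hyperplanes $\Pi_0,\Pi_1$. Define $p$ by placing agents $1,\dots,m-1$ generically in $\Pi_0$ and the others generically in $\mathbb R^n$. Any $m$ agents include $n+1$ that are not all in $\Pi_0$, and these are affinely independent. Hence $p\in Q_m$. Define $q\in Q_m$ likewise, using $\Pi_1$.

Start at $p$. In each of the first $m-2$ windows, an agent $i<m$ moves along a line through agent $i+1$, before that agent moves. By induction, agents $1,\dots,m-1-r$ are still in $\Pi_0$ after $r\le m-2$ windows. So agent $1$ is in $\Pi_0$ after $m-2$ windows. If the trajectory ended at $q$, the same argument in reversed time would put agent $1$ in $\Pi_1$ at that moment. Thus $2m-4$ windows do not suffice. ∎

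We next show that advance knowledge of the switching is needed. Consider digraphs that are constant on each interval $[k,k+1)$. A **causal strategy** determines the controls on $[k,k+1)$ from $p$, $q$ and the restriction of $G$ to $[0,k+1)$.

**Proposition 4.** *Let $n\ge2$, $N\ge n+2$, $q\in Q_{n+1}$ and $p\ne q$. For every causal strategy there is a $G(t)$, made of infinitely many $N$-windows of equal length, on which the trajectory from $p$ never reaches $q$.*

*Proof.* We present one edge at a time. Suppose the current configuration is not $q$. The edge $i\to j$ can lead to $q$ only if $i$ is the sole misplaced agent and $q_j$ lies on the line through $x_i$ and $q_i$. No three points of $q$ are collinear, so at most one edge has this property.

Present any other edge not yet used in the current window, and close the window after $N(N-1)-1$ edges. Its union is a complete digraph minus one edge, which is strongly connected. ∎

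**Remark 1.** The condition $m\ge n+2$ cannot be relaxed either. If a constant digraph has a maximal component with $n+1$ vertices, the orientation of the simplex formed by those agents is invariant.

### D. Words and reachable sets

From now on, all windows are $m$-windows with $m\ge n+2$. In each window, choose for every edge of the union digraph a time interval on which it is present, with these intervals pairwise disjoint. On each interval, use only the corresponding control. This gives a **word**

$$\omega=(i_1\to j_1,\dots,i_K\to j_K),$$

divided into windows with the same unions as before. Its $k$th **step** acts by

$$x_{i_k}\longleftarrow(1-s_k)\,x_{i_k}+s_k\,x_{j_k},\tag{2}$$

where the **gain** $s_k=1-\exp(-\int u_{i_kj_k}dt)$ is an arbitrary number in $(-\infty,1)$. We say that in this step agent $i_k$ **sees** the point $x_{j_k}$. Gains that we do not specify are zero.

Let $\mathcal R_\omega(p)$ be the set reachable from $p$. The inverse of (2) is a step along the same edge. Hence $q\in\mathcal R_\omega(p)$ if and only if $p$ is reachable from $q$ along the reversed word.

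Positions are polynomials in the gains. To show that such a polynomial is nonzero, we may evaluate it at any real gains, including $s_k=1$. We write $\mathcal R^*_\omega(p)$ for the set reachable with unrestricted real gains.

Suppose an agent starts at $y_0$ and sees $y_1,\dots,y_k$ with gains $s_1,\dots,s_k$. By induction, it ends at

$$y_k+\sum_{l=0}^{k-1}\lambda_l\,(y_l-y_{l+1}),\qquad \lambda_l=\prod_{h>l}(1-s_h).\tag{3}$$

The $\lambda_l$ are arbitrary *positive* numbers. This sign constraint is the main difficulty. If a linear functional increases along $y_0,\dots,y_k$, then the agent is confined to a half-space, however large $k$ is.

Vectors **positively span** $\mathbb R^n$ if their nonnegative combinations fill $\mathbb R^n$. For a finite family, this property survives small perturbations.

**Lemma 5.** *Let $y_{k+1}\in\mathbb R^n$. If the vectors $y_{l'}-y_l$, $0\le l<l'\le k+1$, positively span $\mathbb R^n$, then the agent can end at $y_{k+1}$.*

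*Proof.* Each of these vectors is a sum of consecutive differences, so the consecutive differences positively span $\mathbb R^n$. They therefore satisfy a relation $\sum_{l=0}^k\lambda_l(y_l-y_{l+1})=0$ with all $\lambda_l>0$. Normalize $\lambda_k=1$ and use (3). ∎

For a subspace $U\subset\mathbb R^N$, let $P_U$ be the space of configurations whose columns lie in $U$. For $A\subset V$, put $\mathbb R^A=\operatorname{span}\{e_i\mid i\in A\}$ and $P_A=P_{\mathbb R^A}$. Thus $p+P_A$ is obtained from $p$ by moving the agents of $A$ arbitrarily.

**Lemma 6.** *Let $\omega=\omega_1\cdots\omega_k$. Suppose that for each $l$ there are an invertible $N\times N$ matrix $M_l$, a subspace $U_l$, and a nonempty Zariski-open set $\Omega_l\subset P$ such that*

$$M_l(p+P_{U_l})\subset\overline{\mathcal R_{\omega_l}(p)}\qquad\text{for all }p\in\Omega_l.$$

*Put $W_0=0$ and $W_l=M_l(W_{l-1}+U_l)$. If $W_k=\mathbb R^N$, then $\mathcal R_\omega(p)$ is dense whenever $M_{l-1}\cdots M_1p\in\Omega_l$ for all $l$. Such $p$ form a nonempty Zariski-open set. The same statement holds with $\mathcal R^*$ in place of $\mathcal R$.*

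*Proof.* Each choice of gains acts continuously on $P$. So $p'\in\overline{\mathcal R_{\omega'}(p)}$ implies $\overline{\mathcal R_{\omega''}(p')}\subset\overline{\mathcal R_{\omega'\omega''}(p)}$.

Let $p_l=M_l\cdots M_1p$, and suppose that the closure of the set reachable along $\omega_1\cdots\omega_{l-1}$ contains $p_{l-1}+P_{W_{l-1}}$. The set $\Omega_l$ meets this affine space, hence is dense in it. Applying the hypothesis at the points of the intersection shows that the next closure contains $p_l+P_{W_l}$. Density follows by induction. The admissible $p$ form a finite intersection of nonempty Zariski-open sets. ∎

### E. Configurations in general position

The next two lemmas are proved in the Appendix.

**Lemma 7.** *If $\omega$ has $m-1$ windows and $p\in Q_m$, then $\mathcal R_\omega(p)$ meets $Q_{n+1}$.*

**Lemma 8.** *Let $\omega$ have $2n-1$ windows, and let $B\subset V$ have one or two elements. There are a set $S(B)\subset V\setminus B$ of $n$ **helpers** and $n$ steps from $B$ to $S(B)$, called **probes**, with the following property. For some gains in $\{0,1\}$, nonzero only on steps with both ends in $S(B)$, the probes see the initial positions of the $n$ helpers.*

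*If all windows have the same union, $S(B)$ can be chosen to depend only on $B$ and that union.*

We use Lemma 8 as follows. Let $p\in Q_{n+1}$, and let $H\supset S(B)$ be disjoint from $B$. Allow nonzero gains only on steps with both ends in $H$, possibly in a longer word containing $\omega$. If the probes see $y_1,\dots,y_n$ and $j\in B$, then

$$\det(y_1-x_j,\dots,y_n-x_j)\tag{4}$$

is a nonzero polynomial in those gains. Hence finitely many determinants of this form, for the same $H$, can be made nonzero simultaneously by arbitrarily small gains.

**Proposition 9.** *If $p\in Q_{n+1}$, then $\mathcal R_\omega(p)$ has nonempty interior after $O(n^2\log N)$ windows. If all windows have the same union, $O(n^2)$ windows suffice.*

*Proof.* Cut $\omega$ into pieces $\omega_l$ of $2n-1$ windows. For one piece, let $A$ be independent in the digraph that has an edge from each $i$ to each member of $S(\{i\})$. Take $H=V\setminus A$, and make (4) nonzero for every $B=\{i\}$, $i\in A$, by small gains.

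With unrestricted gains on the probes, the $\lambda_l$ in (3) can be any nonzero numbers. So each agent of $A$ can reach a dense subset of $\mathbb R^n$, without affecting any other agent. This proves that $p'+P_A\subset\overline{\mathcal R^*_{\omega_l}(p')}$ for all $p'\in Q_{n+1}$.

By the coloring fact, $A$ can be chosen to contain a fraction $1/(2n+1)$ of the agents not treated in earlier pieces. So $O(n\log N)$ pieces treat all agents. If the union is fixed, the digraph of helpers is fixed too, and $2n+1$ pieces suffice. By Lemma 6 with $M_l=I$, the set $\mathcal R^*_\omega(p)$ is dense.

This set is semialgebraic, so it has interior. By Sard's theorem, the polynomial map from gains to final configurations has a surjective differential somewhere. It then has one on a nonempty Zariski-open set of gains, and this set meets $(-\infty,1)^K$. ∎

## III. Construction of the controls

We now pass from open reachable sets to dense ones, respecting the constraint $s_k<1$.

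**Proposition 10.** *After $O(n^8\log N)$ windows, $\mathcal R_\omega(p)$ is dense in $P$ for every $p$ in a nonempty Zariski-open set. If all windows have the same union, $O(n^7)$ windows suffice.*

We use two maneuvers. An agent that sees the same neighbor repeatedly can amplify small motions of that neighbor. An agent that sees many different neighbors can be placed anywhere once $n$ of them have been sent far away. In both cases, we must serve many agents at the same time.

### A. Agents with a recurring neighbor

A **block** consists of $2n$ consecutive windows, the last of which is its **marker**. Consider $T$ consecutive blocks, indexed by $b=1,\dots,T$. Apply Lemma 8 to the first $2n-1$ windows of each block. This fixes helpers $S(B,b)$ and probes for every $B$ of size one or two. Put

$$H_j=\bigcup_{b=1}^T S(\{j\},b).$$

Call agent $i$ **recurrent** if some edge $i\to j$ occurs in at least $2n+2$ markers. Fix such a $j=\pi(i)$. Among the blocks whose markers contain this edge, fix a set $T_i$ of $2n+1$ that omits the earliest. Define

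$$B_i=\begin{cases}\{\pi(i)\}&\text{if } i\notin H_{\pi(i)},\\ \{i,\pi(i)\}&\text{otherwise,}\end{cases}\qquad S_i=\bigcup_{b\in T_i}S(B_i,b).$$

In both cases $i,\pi(i)\notin S_i$ and $|S_i|\le n(2n+1)$.

**Definition 3 (Compatible set).** A set $A$ of recurrent agents is **compatible** if:

1. the sets $A$, $\pi(A)$ and $H:=\bigcup_{i\in A}S_i$ are pairwise disjoint;
2. $B_i=B_{i'}$ whenever $i,i'\in A$ and $\pi(i)=\pi(i')$;
3. there are $z_1,\dots,z_T\in\mathbb R^n$ such that, for each $i\in A$, the vectors $z_{b'}-z_b$ with $b<b'$ in $T_i$ positively span $\mathbb R^n$.

**Lemma 11.** *Let $\omega$ contain the $T$ blocks. If $A$ is compatible and $p\in Q_{n+1}$, then $p+P_A\subset\overline{\mathcal R_\omega(p)}$.*

*Proof.* We choose the gains of $H$, then those of $\pi(A)$, then those of $A$. By condition 1, no choice will affect the motions fixed before it. Throughout, $x_j$ denotes the initial position of $j$.

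First, choose arbitrarily small gains within $H$ so that (4) is nonzero for the probes of $(B_i,b)$, with $j=\pi(i)$, for all $i\in A$ and $b\in T_i$.

Next, fix $j\in\pi(A)$. The agents $i\in A$ with $\pi(i)=j$ share one set $B=B_i$. Let $\mathcal T$ be the union of their sets $T_i$. If $B=\{j\}$, put $F_j=0$. If $B=\{i,j\}$, then $i$ is the only such agent. In that case, let $F_j$ be the span of the vectors $y-x_j$, where $y$ is seen by $i$ in a probe of $(B,b)$ with $b\in\mathcal T$.

For each $b\in\mathcal T$, the vectors $y-x_j$ from the probes of $(B,b)$ made by $j$ span $\mathbb R^n/F_j$, because (4) is nonzero. Give these probes gains $\eta\sigma$, where $\eta>0$ is small and each probe has its own coefficient $\sigma$. Such a probe displaces $j$ by $\eta\sigma(y-x_j)+O(\eta^2)$. We can therefore choose the coefficients, block by block, so that during the marker of each $b\in\mathcal T$ agent $j$ is at

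$$x_j+\eta z'_b+O(\eta^2),\qquad z'_b\in z_b+F_j.$$

Finally, let $i\in A$ and $j=\pi(i)$. Agent $i$ uses the step $i\to j$ in the markers of $T_i$ and in one earlier marker. If $i\in B_i$, it also uses its probes of $(B_i,b)$ for $b\in T_i$. Each point $y$ seen in such a probe is seen between two steps $i\to j$.

Consider the differences between later and earlier points seen by $i$. After positive rescaling, they include vectors that converge, as $\eta\to0$, to

$$\pm(y-x_j)\qquad\text{and}\qquad z'_{b'}-z'_b\quad(b<b'\text{ in }T_i).$$

The first family positively spans $F_j$. By condition 3, the second positively spans $\mathbb R^n/F_j$. So for small $\eta$, Lemma 5 places every agent of $A$ at any prescribed point. All other agents end arbitrarily close to where they started. ∎

**Lemma 12.** *Every set $Z$ of recurrent agents has a compatible subset of size at least $|Z|/(256\,n^2(2n+1)T)$.*

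*Proof.* We may assume $Z\neq\emptyset$, so that $T\ge 2n+2$. Put

$$\alpha=\frac1{8nT},\qquad\beta=\frac1{8n(2n+1)}.$$

Independently give each agent label 1 with probability $\alpha$, label 2 with probability $\beta$, and label 0 otherwise. Let $z_1,\dots,z_T$ be an independent standard Gaussian random walk in $\mathbb R^n$. Put $i\in Z$ in $A$ if:

- (a) $i$ has label 1 and $\pi(i)$ has label 2;
- (b) all of $S_i$ has label 0, and no agent of $H_{\pi(i)}\setminus\{i\}$ has label 1;
- (c) the $2n$ increments of the walk between consecutive elements of $T_i$ positively span $\mathbb R^n$.

The labels give condition 1 of Definition 3, and (c) gives condition 3. If distinct $i,i'\in A$ have $\pi(i)=\pi(i')=j$, then (b) shows that neither is in $H_j$. So $B_i=B_{i'}=\{j\}$, and $A$ is compatible.

For a fixed $i$, the three events are independent, because (b) involves neither $i$ nor $\pi(i)$. Event (b) fails with probability at most $n(2n+1)(\alpha+\beta)+nT\alpha\le3/8$.

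By Wendel's theorem [12], $k$ independent standard Gaussian vectors in $\mathbb R^n$ lie in a common half-space through the origin with probability $2^{1-k}\sum_{l<n}\binom{k-1}{l}$. For $k=2n$ this equals $1/2$, so (c) has probability $1/2$. Hence $\mathbb E|A|\ge\alpha\beta|Z|/4$. ∎

### B. Agents with many neighbors

Set $L=16(n+1)$ and $T=(2n+1)L$. A **phase** consists of one window, then $T$ blocks, then one more window. Every agent has an out-neighbor in every window. So an agent that is not recurrent has at least $L$ distinct out-neighbors in the markers.

For each agent $j$, fix an out-neighbor $f(j)$ in the first window of the phase and an out-neighbor $g(j)$ in the last.

**Lemma 13.** *Let $\omega$ be a phase, and let $A,J\subset V$ be disjoint. Suppose that $f(J)$ and $g(J)$ are disjoint from $J$, and that each $i\in A$ has at least $n$ out-neighbors in $J$ in the markers. Let $U$ be spanned by the vectors*

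$$w(i,J):=e_i+\sum_{j\in J:\ f(j)=i}e_j,\qquad i\in A.$$

*Then there is an invertible $M$ such that $M(p+P_U)\subset\overline{\mathcal R_\omega(p)}$ for all $p$ in a nonempty Zariski-open set.*

*Proof.* Let $M'$ subtract row $f(j)$ from row $j$ for all $j\in J$. Let $M''$ add row $g(j)$ to row $j$ for all $j\in J$. Both matrices are invertible, and $M'w(i,J)=e_i$ for $i\in A$.

The vectors $v_j=x_j-x_{f(j)}$, $j\in J$, are rows of $M'p$. So any $n$ of them are linearly independent for all $p$ in a nonempty Zariski-open set. Fix such a $p$, and fix targets for the agents of $A$.

In the first window, use gain $1-\mu$ on $j\to f(j)$ to send each $j\in J$ to $x_{f(j)}+\mu v_j$, with $\mu$ large. In the markers, each $i\in A$ sees $n$ of these points. Their differences with the starting point and the target of $i$, taken in the order of Lemma 5 and divided by $\mu$, tend to $v_j$ and $-v_j$. So for large $\mu$, every agent of $A$ can reach its target.

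In the last window, use gain $1-1/\mu$ on $j\to g(j)$ for $j\in J$. As $\mu\to\infty$, the final position of $j$ tends to $v_j$ plus the final position of $g(j)$. Thus the closure of the reachable set contains

$$M''(M'p+P_A)=M''M'(p+P_U).\qquad∎$$

The agents of $J$ are not restored to their initial positions. This does no harm, since Lemma 6 allows an arbitrary invertible $M$.

**Lemma 14.** *Let $W\subset\mathbb R^N$ be a subspace. Let $Z$ be a set of non-recurrent agents whose vectors $e_i$ are independent modulo $W$. Then $A$ and $J$ in Lemma 13 can be chosen so that*

$$\dim(W+U)-\dim W\ge\frac{|Z|}{32(4n+5)}.$$

*Proof.* Color the agents red or blue, independently and uniformly. Call $j$ usable if it is red while $f(j)$ and $g(j)$ are blue. This has probability at least $1/8$.

For $i\in Z$, fix $L$ of its out-neighbors in the markers. The number of usable ones is at most $L$ and has mean at least $L/8$. It is therefore at least $L/16=n+1$ with probability at least $1/16$. Fix a coloring for which at least $|Z|/16$ agents $i\in Z$ have a set $Y_i$ of $n+1$ usable out-neighbors in the markers.

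Apply the coloring fact to these agents, with $\Delta=2n+2$. We obtain a subset $Z'$ of size at least $|Z|/(16(4n+5))$ such that

$$i'\notin Y_i\cup f(Y_i)\qquad\text{for distinct } i,i'\in Z'.\tag{5}$$

For $i\in Z'$, consider the vectors $w(i,J')$ with $J'\subset Y_i$ and $|J'|\ge n$. Their span contains $e_i$, because $w(i,Y_i)-w(i,Y_i\setminus\{j\})=e_j$ whenever $j\in Y_i$ and $f(j)=i$.

Now start with $W'=W$ and go through $Z'$. If $e_i\in W'$, reject $i$. Otherwise, put $i$ in $A$, choose $J_i\subset Y_i$ with $|J_i|\ge n$ and $w(i,J_i)\notin W'$, and add this vector to $W'$.

At the end, $\dim(W'/W)=|A|$. The rejected vectors $e_i$ lie in $W'$ and are independent modulo $W$, so there are at most $|A|$ of them. Hence $|A|\ge|Z'|/2$.

Put $J=\bigcup_{i\in A}J_i$. The colors show that $f(J)$ and $g(J)$ are disjoint from $J$. By (5), $A\cap J=\emptyset$ and $w(i,J)=w(i,J_i)$ for $i\in A$. So Lemma 13 applies, and $W+U=W'$. ∎

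### C. Proof of the main result

*Proof of Proposition 10.* Cut the word into phases, each of $2+2nT=O(n^3)$ windows. We choose the data of Lemma 6 one phase at a time. Suppose $W_{l-1}$ has codimension $d>0$, and choose $d$ agents whose vectors $e_i$ are independent modulo $W_{l-1}$.

If at least half of them are recurrent in phase $l$, apply Lemmas 12 and 11, with $M_l=I$, $U_l=\mathbb R^A$ and $\Omega_l=Q_{n+1}$. Otherwise, apply Lemmas 14 and 13. In either case,

$$\operatorname{codim}W_l\le(1-\gamma n^{-5})\,d$$

for an absolute constant $\gamma>0$. After $O(n^5\log N)$ phases the codimension is zero, and Lemma 6 gives the first assertion.

Now suppose that all windows have the same union. Cut the word instead into pieces of $T=2n+2$ blocks, and use the fixed helper sets of Lemma 8. Every agent is recurrent, with $T_i=\{2,\dots,T\}$. We may take $\pi(i)$, $B_i$ and $S_i$ to be the same in all pieces. Condition 3 of Definition 3 holds for all agents if $z_2,\dots,z_{n+3}$ visit the vertices of a simplex and return to the first.

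Since $|H_j|=n$, the agents with $\pi(i)=j$ have at most $n+1$ different sets $B_i$. Number these sets for each $j$. Form a digraph with edges from each $v$ to $\pi(v)$, to the members of $S_v$, and to the members of every $S_i$ with $\pi(i)=v$. It has no self-loops, and its out-degrees are at most $(n+1)^2$. So it has a proper coloring $\chi$ with $O(n^2)$ colors.

Group the agents $i$ according to $\chi(i)$, $\chi(\pi(i))$ and the number given to $B_i$. Let $A$ be one of these $O(n^5)$ groups. Since $\chi$ is constant on $A$, the set $A$ is disjoint from $\pi(A)$ and from $H$. Since $\chi$ is constant on $\pi(A)$, that set is also disjoint from $H$. The numbering gives condition 2. Thus every group is compatible. Treat one group in each piece, and apply Lemmas 11 and 6. This takes $O(n^7)$ windows. ∎

*Proof of Theorem 1.* The lower bounds are Proposition 3. For the upper bounds, let $p,q\in Q_m$ and write $\omega=\omega_1\omega_2\omega_3$. Give each of $\omega_1,\omega_3$ the $m-1$ windows required by Lemma 7 and those required by Proposition 9. Give $\omega_2$ the windows required by Proposition 10.

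Then $\mathcal R_{\omega_1}(p)$ contains a nonempty open set $O$. Applying the same results to the reverse of $\omega_3$, we find a nonempty open set $O'$ whose points can all be steered to $q$ along $\omega_3$. By Proposition 10, some $p'\in O$ has a dense reachable set along $\omega_2$. That set meets $O'$, so $q\in\mathcal R_\omega(p)$. ∎

## IV. Conclusions

When the switching is known in advance and the controls are unrestricted, exact steering survives the passage from the instantaneous hypothesis of [1] to a hypothesis on unions over windows. In fixed dimension, the worst-case number of windows is $2m$ up to an additive $O(\log N)$, and up to an additive constant if the union is fixed. The linear term is caused entirely by endpoints that are not in general position.

We do not know whether the logarithmic term is needed when the union changes from window to window. The powers of $n$ have not been optimized, and for $n$ comparable to $N$ the two bounds differ by a polynomial factor.

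## Appendix

This appendix contains the proofs of Lemmas 7 and 8.

The **time-expanded graph** of a word of length $K$ has nodes $(v,k)$, with $v\in V$ and level $0\le k\le K$. Its arcs are $(v,k-1)\to(v,k)$ and the **cross arcs** $(j_k,k-1)\to(i_k,k)$.

Given node-disjoint paths starting at level $0$, set $s_k=1$ if a path uses the $k$th cross arc, and $s_k=0$ otherwise. Then, by (2) and induction on $k$, the following **copying property** holds: if $(v,k)$ lies on the path starting at $(v',0)$, the position of $v$ after step $k$ is the initial position of $v'$.

Let $B,I\subset V$ be disjoint. Delete all nodes of the agents in $B$. The **terminals** are the nodes of $I\times\{K\}$ and the nodes $(j_k,k-1)$ with $i_k\in B$ and $j_k\notin B$.

**Lemma 15.** *Let the word have $r$ windows. Let $X$ be a set of $c$ nodes, and suppose that $B\ne\emptyset$ or $c<|I|$. Let $D$ be the set of agents $v\notin B$ for which some path from $(v,0)$ to a terminal avoids $X$. Then*

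$$|D|+c\ge\min\{m-|B|,\ |I|+r-c\}.$$

*Proof.* Define $D_k$ like $D$, using paths from $(v,k)$. Let $\phi_k$ be $|D_k|$ plus the number of nodes of $X$ at levels at least $k$. An agent $v\in D_k$ belongs to $D_{k-1}$ unless $(v,k-1)\in X$. Hence

$$|D|+c=\phi_0\ge\phi_1\ge\dots\ge\phi_K\ge|I|.$$

Suppose $\phi_0<m-|B|$. Then every set $B\cup D_k$ is nonempty and has fewer than $m$ elements.

Consider a window, with steps $k_0+1,\dots,k_1$, such that $X$ has no node at levels $k_0,\dots,k_1-1$. There are at least $r-c$ such windows. In this window, $D_{k_1}\subset\dots\subset D_{k_0}$, and some step $i_k\to j_k$ leaves $B\cup D_{k_1}$. The node $(j_k,k-1)$ either is a terminal or has a cross arc to $(i_k,k)$ with $i_k\in D_k$. So $j_k\in D_{k_0}\setminus D_{k_1}$, and $\phi_{k_0}>\phi_{k_1}$. Summing over these windows gives $\phi_0\ge|I|+r-c$. ∎

*Proof of Lemma 7.* We use the matroid form of Menger's theorem, which follows from Menger's theorem and matroid intersection applied to a gammoid [13, Chapters 9, 39, 41]. Let the sources of a finite digraph carry a matroid with rank function $\rho$. The largest number of node-disjoint paths from an independent set of sources to the terminals equals the minimum of $\rho(F)+|X|$. Here $F$ is a set of sources, and $X$ is a node set meeting all paths from the remaining sources to the terminals.

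Fix a set $I$ of $n+1$ agents, and take $B=\emptyset$. The sources are the nodes at level $0$, and independence means affine independence in $p$.

Suppose there are no $n+1$ disjoint paths from independent sources to $I\times\{K\}$. Then $\rho(F)+c\le n$ for some $F$ and $X$, with $c=|X|$. The agents of $F$, together with any $c$ others, lie in a hyperplane. Since $p\in Q_m$, we get $|F|+c\le m-1$. But $D\subset F$, and Lemma 15 with $r=m-1$ and $c\le n$ gives $|D|+c\ge m$. This is a contradiction.

By the copying property, the determinant expressing affine independence of the final positions of $I$ is a nonzero polynomial in the gains. Choose gains in $(-\infty,1)^K$ at which these polynomials are nonzero for all $I$. ∎

*Proof of Lemma 8.* Take $I=\emptyset$ and $r=2n-1$. If $c\le n-1$, Lemma 15 gives $|D|+c\ge n$, so $D\ne\emptyset$. By Menger's theorem, there are $n$ node-disjoint paths from level $0$ to the terminals. Choose them with as few cross arcs as possible. Let $S(B)$ be the set of their starting agents, and let the probes be the steps corresponding to their last nodes.

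The paths visit no agent outside $S(B)$. Otherwise, let $(v,k)$ be the lowest visited node of such an agent. It is entered by a cross arc. Replacing the initial part of that path by $(v,0),\dots,(v,k)$ preserves disjointness and uses fewer cross arcs, a contradiction. The copying property now proves the first assertion.

If the union digraph is fixed, construct $S(B)$ directly. Start from $B$ and, $n$ times, add the head of an edge leaving the current set. This is possible because that set has at most $n+1<m$ elements. Every set $B'$ with $B\subset B'\subsetneq B\cup S(B)$ is then left by an edge inside $B\cup S(B)$.

Discard the agents outside $B\cup S(B)$ and the steps involving them. The proof of Lemma 15 uses outgoing edges only from sets containing $B$, so it still applies, with $m$ replaced by $n+|B|$. We again obtain $n$ disjoint paths, and they start at the $n$ agents of $S(B)$. ∎
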